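# Exact Geodesics and Curvature-Free Regret Bounds for Tree Tensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

**Riemannian optimizers for tree tensor networks (TTNs) run on a quotient manifold whose geodesics were recently identified with those of a product of Grassmannians. We determine these geodesics in closed form for all binary trees and bond dimensions. Apart from degenerate formats, the identification fails in almost every direction, and the RADAGRAD regret bound derived from it fails as well. We then prove a global law of cosines for node-wise retractions. Its constant is $O(\chi^2)$ in the bond dimension $\chi$, which is the optimal order. It does not depend on the size of the tree, the norm of the tensor or the distances involved, although the curvature can be unbounded below. This gives curvature-free regret bounds for adaptive optimization of TTNs.**

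## 1 Introduction

Adaptive gradient methods choose their step-sizes from the gradients seen so far [2]. Their analysis rests on the law of cosines, which describes how one step changes the squared distance to a minimizer. On a Riemannian manifold, this law acquires a factor that grows with the diameter and the negative curvature [3]. The factor reappears in the regret bounds of Riemannian online learning [4], including those for block-wise adaptive methods on product manifolds [5].

Tree tensor networks form a quotient manifold [6], on which Riemannian methods have been developed for completion and learning [7–9]. Willner, Scharf, Uschmajew, Felser and Trenti [1] recently introduced stochastic adaptive optimizers in this setting. Their Theorem 1 identifies the geodesics of the quotient with node-wise Grassmann geodesics, and their Theorem 4 deduces a regret bound for RADAGRAD. For a different metric, Jacobsson [10] computes geodesics on CP, Tucker and tensor-train manifolds, under rank restrictions that make them homogeneous.

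A second relevant line of work comes from sub-Riemannian geometry. Geodesics of the horizontal distribution on a single Stiefel manifold are known to be products of two matrix exponentials [11, 12]. Squared sub-Riemannian distances have semiconcavity properties in horizontal directions on step-two structures [13, 14], and on Sasakian manifolds there are comparison theorems that are uniform over Riemannian approximations [15]. We borrow this viewpoint. These results do not cover the TTN quotient.

In this paper we replace both theorems of [1].

- We find all geodesics of the TTN quotient in closed form (Theorem 2) and determine exactly when [1, Thm. 1] is valid (Corollary 3).
- We prove a global law of cosines with constant $4(\chi+1)^2$ (Theorem 7). No constant below $\chi^2$ is possible (Proposition 10).
- We show that RADAGRAD can have linear regret under the assumptions of [1, Thm. 4] (Proposition 9). For a one-line modification we prove a regret bound in which the sum over nodes is replaced by the smaller Euclidean norm (Theorem 8). It allows any learning rate and also the polar retraction.

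Sec. 2 fixes the setting, Sec. 3 presents the geometric results, Sec. 4 gives the algorithms and their guarantees, and Sec. 5 discusses what remains open. Formal statements and proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Manifold and quotient structure

Let $T$ be a binary tree with root $N$, and let $T^*=T\setminus\{N\}$. Node $t$ has incoming legs $t_L,t_R$, physical or virtual, and we put $n_t=\chi_{t_L}\chi_{t_R}$. The bond dimensions satisfy $\chi_t\le n_t$ for $t\in T^*$, and $\chi$ is their maximum. Orthogonal TTNs $\theta=(B_t)_{t\in T}$ form the manifold
$$\mathcal T=\prod_{t\in T^*}\mathrm{St}(n_t,\chi_t)\times\mathbb R^{n_N\times d_{\rm out}}.$$
Matrix norms and inner products are Frobenius, and for tuples the inner products are summed over the nodes. The contracted tensor $\tau(\theta)$ has norm $\|B_N\|$.

The gauge group $\mathcal G=\prod_{t\in T^*}O(\chi_t)$ acts by $(A\cdot\theta)_t=(A_{t_L}\otimes A_{t_R})^TB_tA_t$, with identities on the physical and output legs. The vertical vectors are therefore
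$$V_t=B_tW_t-(W_{t_L}\otimes I+I\otimes W_{t_R})B_t,\tag{1}$$
where the $W_t$ are skew and vanish on those legs. The Cartesian horizontal space is
$$H_\theta=\{\xi:B_t^T\xi_t=0\text{ for all }t\in T^*\}.$$

Induction from the leaves shows that the action is free and that (1) is horizontal only for $W=0$. Hence $\mathcal M=\mathcal T/\mathcal G$ is a manifold, and $H$ is a connection for the quotient map $\pi$. We represent tangent vectors of $\mathcal M$ by their horizontal lifts.

For weights $w_t>0$ we use the metric $\rho_w(\xi,\eta)=\sum_tw_t\langle\xi_t,\eta_t\rangle$, with distance $d_w$. The metric of [1] is $w=1$. It is our default, and its distance is written $d$. All these metrics are complete, since $\|B_N\|$ is Lipschitz and has compact sublevel sets.

The quotient in [1] is the open subset $\mathcal M_*\subset\mathcal M$ on which each $t$-matricization of $\tau(\theta)$ has rank $\chi_t$. There the induced map $\hat\tau$ is an embedding [6]. We measure distances in $\mathcal M$, so iterates are allowed to lose rank.

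### 2.2 Retractions and gradients

For $\eta\in H_\theta$ we consider two retractions. Both send the root to $B_N+\eta_N$, and at the other nodes they are
$$\mathrm R^{\rm Exp}_\theta(\eta)_t=e^{\eta_tB_t^T-B_t\eta_t^T}B_t,\qquad \mathrm R^{\rm polar}_\theta(\eta)_t=(B_t+\eta_t)(I+\eta_t^T\eta_t)^{-1/2}.\tag{2}$$
The first is the node-wise Grassmann exponential of [1]. For a loss $f=\hat f\circ\pi$, the gradient of $\hat f$ lifts to $G=\mathrm{Proj}^H\nabla f$, the orthogonal projection of $\nabla f$ onto $H_\theta$.

### 2.3 Adaptive Riemannian optimization

The regret of iterates $x_k=[\theta_k]$ against $y\in\mathcal M$ is $R_K(y)=\sum_{k\le K}(\hat f_k(x_k)-\hat f_k(y))$. RADAGRAD uses one step-size per node. Theorem 4 of [1] asserts that, against the best fixed point $y$,
$$R_K(y)\le\Big(\frac{D^2}{2\alpha}+\alpha\Big)\sum_{t\in T}\Big(\sum_{k\le K}\|G_{k,t}\|^2\Big)^{1/2}.\tag{3}$$
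Its assumptions are:

- (A1) The gradients are bounded and the learning rate satisfies $\alpha\le\pi/2$.
- (A2) The retraction is $\mathrm R^{\rm Exp}$.
- (A3) The iterates and $y$ lie in a compact geodesically convex set of diameter at most $D$, on which the loss is geodesically convex.

## 3 Tools

### 3.1 Exponential map and distance

Given $\xi\in H_\theta$, set $\Lambda_N=0$. Define skew matrices in one sweep from the root to the leaves:
$$\Omega_t=\xi_tB_t^T-B_t\xi_t^T+B_t\Lambda_tB_t^T,\qquad \Lambda_{t_L}=\frac{w_t}{w_{t_L}}\mathrm{tr}_R\,\Omega_t,\qquad \Lambda_{t_R}=\frac{w_t}{w_{t_R}}\mathrm{tr}_L\,\Omega_t.\tag{4}$$
The last two formulas apply to virtual legs. The partial traces are defined by $\langle\mathrm{tr}_RZ,W\rangle=\langle Z,W\otimes I\rangle$ and $\langle\mathrm{tr}_LZ,W\rangle=\langle Z,I\otimes W\rangle$. Note that $\Lambda_t=\Lambda_t(\xi)$ is linear in $\xi$ and involves only the components at proper ancestors of $t$.

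By Theorem 2, the geodesic with initial velocity $\xi$ has the horizontal lift
$$B_t(s)=e^{s\Omega_t}B_t\,e^{-s\Lambda_t}\quad(t\in T^*),\qquad B_N(s)=B_N+s\xi_N.\tag{5}$$
The formula in [1] is what remains when all $\Lambda_t$ are dropped. Large exponentials are avoided by the identity
$$e^{s\Omega_t}B_t=\begin{pmatrix}B_t&\xi_t\end{pmatrix}\exp\left(s\begin{pmatrix}\Lambda_t&-\xi_t^T\xi_t\\ I&0\end{pmatrix}\right)\begin{pmatrix}I\\0\end{pmatrix}.$$
If all legs have dimension at most $\chi$, each node needs $O(\chi^4)$ operations and two exponentials of size at most $2\chi$.

Let $d_{cc}$ be the infimal length of horizontal curves ($B^T\dot B=0$) between two points of a Stiefel manifold. Curves in $\mathcal M$ lift horizontally, and their energy is a sum over the nodes. Therefore
$$d_w([\theta],[\theta'])^2=\min_{(C_t)\in[\theta']}\Big\{\sum_{t\in T^*}w_t\,d_{cc}(B_t,C_t)^2+w_N\|B_N-C_N\|^2\Big\}.\tag{6}$$
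This locates the gap in the proof of [1, Thm. 1]. A shortest horizontal curve must reach a prescribed frame, and not merely its span. It need not project to a Grassmann geodesic.

### 3.2 A law of cosines

Although $\mathrm R^{\rm Exp}$ is not the exponential map, it obeys a law of cosines in which no curvature appears. Let $x=[\theta]$ and $y$ be arbitrary. Let $\xi$ be the initial velocity of any $\rho_w$-minimizing geodesic $[0,1]\to\mathcal M$ from $x$ to $y$. Theorem 7 states that for every $\eta\in H_\theta$,
$$d_w\big(\pi\mathrm R_\theta(\eta),y\big)^2\le d_w(x,y)^2-2\rho_w(\xi,\eta)+\sum_{t\in T}w_t\zeta_t\|\eta_t\|^2.\tag{7}$$
Here $\zeta_N=1$. For $t\in T^*$ we have $\zeta_t=4(\chi_t+1)^2$ if $\mathrm R=\mathrm R^{\rm Exp}$, and $\zeta_t=5(\chi_t+1)^2$ if $\mathrm R=\mathrm R^{\rm polar}$.

In comparison, the factor of [3] for curvature at least $\kappa<0$ exceeds $D\sqrt{|\kappa|}$. Already on a tree with three nodes, the curvature reaches $-cr^2$ at tensors of norm $r$ (Proposition 10). That factor then grows at least like $rD$.

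## 4 Algorithms

In node-wise mode with $r=\infty$, Algorithm 1 is RADAGRAD. The shared mode uses the familiar AdaGrad-Norm step-size, which was studied on manifolds in [16].

**Algorithm 1: Adaptive gradient descent for TTNs**

> **Require:** $\theta_1\in\mathcal T$, learning rate $\alpha>0$, radius $r\in[\|\tau(\theta_1)\|,\infty]$, a retraction $\mathrm R$ from (2).
>
> Set $v_{0,t}=0$. For $k=1,2,\dots$:
> 1. $G_k=\mathrm{Proj}^H\nabla f_k(\theta_k)$.
> 2. Shared mode: $v_{k,t}=v_{k-1,t}+\|G_k\|^2$. Node-wise mode: $v_{k,t}=v_{k-1,t}+\|G_{k,t}\|^2$.
> 3. $\theta_{k+1}=\mathrm R_{\theta_k}\big((-\alpha G_{k,t}/\sqrt{v_{k,t}})_{t\in T}\big)$, with $0/0=0$.
> 4. If the root of $\theta_{k+1}$ has norm above $r$, rescale it to norm $r$.

For geodesically convex losses, Theorem 8 shows that the shared mode achieves
$$R_K(y)\le\Big(\frac{D^2}{2\alpha}+\zeta\alpha\Big)\Big(\sum_{t\in T}\sum_{k\le K}\|G_{k,t}\|^2\Big)^{1/2},\qquad \zeta=\min\Big\{\max_t\zeta_t,\ 1+C(D+\alpha)\Big\}.\tag{8}$$
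The constant $C$ depends on the format and on a bound for the tensor norms.

The gradient term in (8) is never larger than the one in (3). It is smaller by a factor $\sqrt{|T|}$ when the gradients are spread evenly over the nodes. Moreover $\zeta\to1$ as $D,\alpha\to0$, and it is on small sets that [1] justifies (A3).

The node-wise mode does not satisfy (3), by Proposition 9. Theorem 8 recovers a bound of the same shape for it, provided convexity holds in the weighted metrics that its own step-sizes define.

## 5 Conclusion

The geodesics of the TTN quotient are explicit, and the nodes interact along them through one skew matrix per bond. This interaction invalidates the product-manifold argument of [1]. The node-wise updates used there nevertheless satisfy a law of cosines that is uniform in the tree and the tensor, which suffices for curvature-free regret bounds.

Some limits should be noted. Our counterexample concerns the pathwise bound (3) for general smooth losses. It does not contradict the experiments in [1], or convergence in expectation under independent sampling. When $D$ is large and the gradients concentrate on few nodes, the tuned bound (8) can exceed the tuned right side of (3) by a factor $O(\chi)$. The order $\chi^2$ is necessary in (7), but we do not know whether the regret of every algorithm must depend on $\chi$.

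## A Geodesics of the quotient

We begin with one node. Let $B_0\in\mathrm{St}(n,p)$ and $B_0^T\xi=0$, and let $\Lambda$ be skew. Put
$$\Omega=\xi B_0^T-B_0\xi^T+B_0\Lambda B_0^T,\qquad B(s)=e^{s\Omega}B_0e^{-s\Lambda}.$$
Since $\Omega B_0=\xi+B_0\Lambda$ and $\Omega\xi=-B_0\xi^T\xi$, we have
$$\dot B=e^{s\Omega}\xi e^{-s\Lambda},\qquad B^T\dot B=0,\qquad \ddot B=-B\dot B^T\dot B-\dot B\Lambda.\tag{A.1}$$
Define the momentum $P=\dot B+\frac12B\Lambda$. It satisfies $PB^T-BP^T=\Omega$ for all $s$. Hence, for skew $W$ and $Z$,
$$\langle P,BW\rangle=\tfrac12\langle\Lambda,W\rangle,\qquad\langle P,ZB\rangle=\tfrac12\langle\Omega,Z\rangle.\tag{A.2}$$

**Lemma 1.** Let $B_\epsilon=B+\epsilon J+\frac12\epsilon^2Y+o(\epsilon^2)$, in $C^1[0,1]$, be a family of horizontal curves in $\mathrm{St}(n,p)$. Then
$$\int_0^1\|\dot B_\epsilon\|^2=\|\xi\|^2+2\epsilon\big[\langle P,J\rangle\big]_0^1+\epsilon^2\Big(\mathcal I(J)+\big[\langle P,Y\rangle\big]_0^1\Big)+o(\epsilon^2),$$
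where $\mathcal I(J)=\int_0^1\big(\|\dot J\|^2-\|J\dot B^T\|^2+\langle J\Lambda,\dot J\rangle\big)$.

*Proof.* By (A.1), every matrix function $X$ satisfies
$$\tfrac{d}{ds}\langle P,X\rangle=\langle\dot B,\dot X\rangle-\langle\dot B^T\dot B,B^TX\rangle+\tfrac12\langle\Lambda,X^T\dot B+B^T\dot X\rangle.$$
Expand the constraints $B_\epsilon^TB_\epsilon=I$ and $B_\epsilon^T\dot B_\epsilon=0$. At first order, $B^TJ$ is skew and $J^T\dot B+B^T\dot J=0$. Thus $\langle\dot B,\dot J\rangle=\frac d{ds}\langle P,J\rangle$.

At second order, the symmetric part of $B^TY$ is $-J^TJ$, and $Y^T\dot B+B^T\dot Y=-2J^T\dot J$. Thus
$$\langle\dot B,\dot Y\rangle=\tfrac d{ds}\langle P,Y\rangle-\|J\dot B^T\|^2+\langle J\Lambda,\dot J\rangle.$$
Insert both identities into the expansion of $\|\dot B_\epsilon\|^2$. ∎

For the straight line at the root, the same expansion holds with $P=\xi_N$ and $\mathcal I(J)=\int\|\dot J\|^2$. The second identity in (A.2) also holds there.

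**Theorem 2.** For every tree, all bond dimensions and all weights, the geodesic of $(\mathcal M,\rho_w)$ through $[\theta]$ with initial velocity $\xi\in H_\theta$ has the horizontal lift (5).

*Proof.* The curve $\gamma$ in (5) is horizontal with $\dot\gamma(0)=\xi$, by (A.1). Let $V$ be a vertical vector (1) at $\gamma(s)$. Apply (A.2) and collect the terms containing each $W_t$. For a left child $t_L$ of $t$, they sum to $\frac12\langle w_{t_L}\Lambda_{t_L}-w_t\mathrm{tr}_R\Omega_t,W_{t_L}\rangle$, which vanishes by (4). Right children are analogous. Hence
$$\sum_{t\in T}w_t\langle P_t(s),V_t\rangle=0\quad\text{for every vertical }V.\tag{A.3}$$

A variation of $\pi\circ\gamma|_{[0,1]}$ with fixed endpoints lifts to a family of horizontal curves starting at $\theta$. Its variation field has $J(0)=0$, and $J(1)$ is vertical. By Lemma 1 and (A.3), the first variation of the energy vanishes. So $\pi\circ\gamma$ is a geodesic on $[0,1]$, and rescaling $\xi$ gives all $s$. ∎

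**Corollary 3.**

(i) The curve $s\mapsto\pi\mathrm R^{\rm Exp}_\theta(s\xi)$ has covariant acceleration $(\xi_t\Lambda_t(\xi))_{t\in T}$ at $s=0$. The non-root components of (5) project to Grassmann geodesics if and only if this vector vanishes.

(ii) If $\chi_t\in\{1,n_t\}$ for all $t\in T^*$, it always vanishes. If $2\le\chi_t<n_t$ for some $t\in T^*$, then at every point of $\mathcal M_*$ we have $\xi_t\Lambda_t(\xi)\ne0$ for almost all $\xi$.

*Proof.* (i) The curves $\mathrm R^{\rm Exp}_\theta(s\xi)$ and (5) have the same initial velocity. By (A.1), their second derivatives at $0$ differ by the horizontal vector $(\xi_t\Lambda_t)_t$. This gives the first claim. A horizontal curve projects to a Grassmann geodesic exactly when $(I-BB^T)\ddot B=0$. For (5), this expression equals $-e^{s\Omega_t}\xi_t\Lambda_te^{-s\Lambda_t}$.

(ii) If $\chi_t=1$ then $\Lambda_t=0$, and if $\chi_t=n_t$ then $\xi_t=0$.

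Otherwise choose a skew $W\ne0$, and let $X$ be the tangent vector whose only nonzero component is $X_t=B_tW$. The $t$-matricization of $\tau(\theta)$ is $UV^T$, with factors of full column rank $\chi_t$. That of $\mathrm D\tau[X]$ is $UWV^T\neq0$. So $X$ is not vertical, and its horizontal part $\xi$ is nonzero. For this $\xi$, equations (A.2) and (A.3) give
$$\tfrac12w_t\langle\Lambda_t(\xi),W\rangle=\sum_{t'}w_{t'}\langle P_{t'}(0),X_{t'}\rangle=\rho_w(\xi,\xi)>0.$$
Thus the linear map $\Lambda_t$ is nonzero. It does not involve $\xi_t$, which can be any matrix $\nu a^T$ with $\nu\perp\operatorname{range}B_t$. So $\xi_t\Lambda_t(\xi)$ is a nonzero polynomial in $\xi$. ∎

## B The law of cosines

We will move the starting point of a minimizing geodesic while keeping the final frame of every node fixed to first order. The nodes can then be estimated separately.

**Lemma 4.** If $n>p$, then $d_{cc}\le\pi p$ on $\mathrm{St}(n,p)$. Consequently, every minimizing geodesic $[0,1]\to(\mathcal M,\rho_w)$ satisfies $\|\xi_t\|\le\pi\chi_t$ for $t\in T^*$.

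*Proof.* Suppose $B$ and $C$ share their first $j-1$ columns and have $j$-th columns $b\ne c$. The first $j-1$ entries of $B^T(b-c)$ vanish, and its $j$-th entry is positive. Let $e$ be its normalization. Choose a unit vector $\nu\perp\operatorname{range}B$ with $b-c\in\Pi=\operatorname{span}(Be,\nu)$.

The unit vectors $b$ and $c$ have the same component orthogonal to $\Pi$. So a rotation of $\Pi$ by an angle in $[-\pi,\pi]$ takes $b$ to $c$. Applied to $B$, it traces the unit-speed horizontal curve
$$B+\big((\cos\vartheta-1)Be+\sin\vartheta\,\nu\big)e^T,$$
which fixes the first $j-1$ columns. At most $p$ such moves join any two frames.

Each component of a minimizing geodesic is a shortest horizontal curve between its endpoints, since otherwise it could be replaced. Its length is $\|\xi_t\|$. If $n_t=\chi_t$, then $\xi_t=0$. ∎

The derivative bound in the next lemma is dual to a Turán-type inequality for exponential sums. That inequality goes back to work of Halász and Kós and is known with a slightly better constant [17]. We also need the bound on the primitives, so we give a construction.

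**Lemma 5.** For any $\mu_1,\dots,\mu_p\in\mathbb R$ there is $\phi\in C^1([0,1],\mathbb C)$ with $\phi(0)=1$ and $\phi(1)=0$ such that the functions $\Phi_j(s)=\int_0^s\phi(\sigma)e^{-i\mu_j\sigma}d\sigma$ satisfy
$$\Phi_j(1)=0,\qquad\|\Phi_j\|_{L^2}^2\le\frac1{112(p+1)^3},\qquad\text{and}\quad\|\dot\phi\|_{L^2}^2\le3(p+1)^2.$$

*Proof.* Put $\ell=1/(p+1)$. Let $b=(1-s/\ell)^3$ and $\kappa_0=\frac3\ell(1-s/\ell)^2$ on $[0,\ell]$, both extended by zero. As distributions, $b'=\delta-\kappa_0$. Write $\hat b(\omega)=\int b(s)e^{-i\omega s}ds$ and set $g(\omega)=i\omega\hat b(\omega)=1-\hat\kappa_0(\omega)$. With $x=\ell\omega$, integration gives
$$\hat\kappa_0=3x^{-3}\big[2(x-\sin x)-i(x^2-2+2\cos x)\big].$$
It follows that
$$1-|g|^2=\frac3{x^6}\big(x^4-4x^3\sin x-12x^2\cos x+24x\sin x+24\cos x-24\big)=\frac{12}{x^6}\int_0^x\sigma^3(1-\cos\sigma)\,d\sigma\ge0.$$

Let $\kappa_j=e^{i\mu_js}\kappa_0$ and define
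$$\phi=b*(\delta-\kappa_1)*\dots*(\delta-\kappa_p).$$
This function is supported in $[0,1]$, and $\hat\phi(\omega)=\hat b(\omega)\prod_jg(\omega-\mu_j)$. Its distributional derivative is $(\delta-\kappa_0)*\dots*(\delta-\kappa_p)=\delta-\psi$, where $\psi$ is continuous on $[0,\infty)$. So $\phi$ is $C^1$ on $[0,\infty)$ and has the stated boundary values. Convolutions of two or more $\kappa_j$ vanish at $0$, so $\psi(0)=3(p+1)^2$.

From $|1-\hat\psi|\le1$ we get $|\hat\psi|^2\le2\operatorname{Re}\hat\psi$. The right side is nonnegative, and it is the Fourier transform of the continuous, compactly supported extension of $\psi$ given by $\psi(-s)=\overline{\psi(s)}$. Plancherel's theorem and Fourier inversion give $\|\psi\|_{L^2}^2\le\psi(0)$. This is the bound on $\dot\phi$.

Finally, $\Phi_j(1)=\hat\phi(\mu_j)=0$ because $g(0)=0$. Hence
$$|\hat\Phi_j(\omega)|=|\hat\phi(\omega+\mu_j)/\omega|\le|\hat b(\omega+\mu_j)|\,|\hat b(\omega)|,$$
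and $\|\Phi_j\|_{L^2}^2\le\|b\|_{L^1}^2\|b\|_{L^2}^2=(\ell/4)^2(\ell/7)$. ∎

**Lemma 6.** Let $B(s)$ be as in (A.1), with $n>p$ and $\|\xi\|\le\pi p$. For every horizontal $\eta$ at $B_0$ there is a $C^1$ tangent field $J$ along $B$ with
$$J(0)=\eta,\qquad J(1)=0,\qquad J^T\dot B+B^T\dot J=0,\qquad\mathcal I(J)\le4(p+1)^2\|\eta\|^2.$$

No bound on $\Lambda$ is assumed. This is why the rest of the tree does not enter (7).

*Proof.* Let $E_0$ be an orthonormal basis of $(\operatorname{range}B_0)^\perp$. Put $E=e^{s\Omega}E_0$, $u_0=E_0^T\xi$ and $u=u_0e^{-s\Lambda}$. Then $\dot B=Eu$ and $\dot E=-Bu^T$. For a matrix function $z$, define
$$J=Ez+BS,\qquad S(s)=\int_0^s(u^Tz-z^Tu).$$
This field is tangent because $S$ is skew. Its derivative is $\dot J=E(\dot z+uS)-Bz^Tu$, so $J^T\dot B+B^T\dot J=0$. The integrand of $\mathcal I(J)$ is
$$\|\dot z+uS\|^2+\|z^Tu\|^2-\|zu^T\|^2-\|uS\|^2+\langle z\Lambda,\dot z+uS\rangle-\langle z,u\Lambda S\rangle.$$
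We also have
$$\tfrac d{ds}\langle z,uS\rangle=\langle\dot z,uS\rangle-\langle z,u\Lambda S\rangle+\|z^Tu\|^2-\operatorname{tr}\big((zu^T)^2\big).$$
So the integrand equals
$$\langle\dot z+z\Lambda,\dot z+uS\rangle+\tfrac d{ds}\langle z,uS\rangle+\operatorname{tr}\big((zu^T)^2\big)-\|zu^T\|^2.$$
The last two terms have a nonpositive sum, and $\langle a,b\rangle\le\|\frac12(a+b)\|^2$. Therefore, if $S(1)=0$,
$$\mathcal I(J)\le\big\|\dot z+\tfrac12z\Lambda+\tfrac12uS\big\|_{L^2}^2.\tag{B.1}$$

Let $e_1,\dots,e_p$ be an orthonormal basis of $\mathbb C^p$ with $\Lambda e_a=i\lambda_ae_a$. For each $a$, take $\phi_a$ from Lemma 5 for the frequencies $\mu_b=\lambda_a/2-\lambda_b$, $b=1,\dots,p$. With $z_0=E_0^T\eta$, put
$$\tilde z(s)=z_0\sum_a\phi_a(s)e^{-is\lambda_a/2}e_ae_a^*,\qquad z=\operatorname{Re}\tilde z.$$
Then $z(0)=z_0$ and $z(1)=0$. Since $\Lambda$ is real,
$$\|\dot z+\tfrac12z\Lambda\|_{L^2}^2\le\sum_a\|z_0e_a\|^2\|\dot\phi_a\|_{L^2}^2\le3(p+1)^2\|\eta\|^2.$$

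Moreover $S=\operatorname{Re}(M-M^T)$ for $M(s)=\int_0^su^T\tilde z$, and
$$e_b^*M(s)e_a=(e_b^*u_0^Tz_0e_a)\int_0^s\phi_a(\sigma)e^{i(\lambda_b-\lambda_a/2)\sigma}d\sigma.$$
Lemma 5 gives $S(1)=0$, so $J(1)=0$. It also gives $\|S\|_{L^2}\le2\|\xi\|\|\eta\|/\sqrt{112(p+1)^3}$. Using $\|u\|=\|\xi\|\le\pi p$, the norm in (B.1) is at most
$$\Big(\sqrt3+\frac{\pi^2}{\sqrt{112}}\cdot\frac{p^2}{(p+1)^{5/2}}\Big)(p+1)\|\eta\|.$$
The first bracket is largest at $p=4$, where it is below $1.7321+0.2670<2$. ∎

**Theorem 7.** Inequality (7) holds for every tree, all bond dimensions and weights, all $x,y\in\mathcal M$ and all $\eta\in H_\theta$.

If $w=1$ and $\|\tau(\theta)\|\le r$, its last term may be replaced by $\big(1+C(d(x,y)+\|\eta\|)\big)\|\eta\|^2$, where $C$ depends only on the format and on $r$.

*Proof.* We first treat $\mathrm R^{\rm Exp}$. Let $c(\sigma)=\mathrm R_\theta^{\rm Exp}(\sigma\eta)$, $h(\sigma)=d_w(\pi c(\sigma),y)^2$ and $Z=\sum_tw_t\zeta_t\|\eta_t\|^2$. By Theorem 2, the minimizing geodesic has a lift $\gamma$ of the form (5). By Lemma 4, Lemma 6 provides a field $J_t$ at every $t\in T^*$ with $\chi_t<n_t$. Put $J_t=0$ at the other non-root nodes and $J_N=(1-s)\eta_N$.

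For small $\epsilon$, let $\tilde\gamma_\epsilon(s)$ be the nearest point of $\mathcal T$ to
$$\gamma(s)+\epsilon J(s)+(1-s)\big(c(\epsilon)-\theta-\epsilon\eta\big).$$
These curves run from $c(\epsilon)$ to $\gamma(1)$ and have variation field $J$. Since $J_t^T\dot B_t+B_t^T\dot J_t=0$ on $T^*$, the vertical part of their velocity is $O(\epsilon^2)$. The horizontal lift of $\pi\circ\tilde\gamma_\epsilon$ starting at $c(\epsilon)$ is therefore $\gamma_\epsilon=A_\epsilon(s)\cdot\tilde\gamma_\epsilon(s)$, with $A_\epsilon=I+O(\epsilon^2)$ depending smoothly on $\epsilon$.

Thus $\gamma_\epsilon$ also has variation field $J$, and its second-order field $Y$ is vertical at $s=1$. At $s=0$ we have $Y_N=0$ and $Y_t=-B_t\eta_t^T\eta_t$, which is orthogonal to $P_t(0)$. Sum Lemma 1 over the nodes with weights $w_t$. The boundary terms containing $Y(1)$ cancel by (A.3). Since $h(\epsilon)$ is at most the energy of $\gamma_\epsilon$,
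$$h(\epsilon)\le h(0)-2\epsilon\rho_w(\xi,\eta)+Z\epsilon^2+o(\epsilon^2).$$

We have $c(\sigma+\epsilon)=\mathrm R^{\rm Exp}_{c(\sigma)}(\epsilon c'(\sigma))$ and $\|c_t'(\sigma)\|=\|\eta_t\|$. So an estimate of this form holds at every $\sigma$, with the same $Z$. The continuous function $h(\sigma)-Z\sigma^2$ therefore has nonpositive upper symmetric second derivative everywhere, and hence is concave. The estimate at $0$ shows that $-2\rho_w(\xi,\eta)$ is a supergradient there. Evaluating at $\sigma=1$ gives (7).

For the polar retraction, write $\eta_t=U\Sigma V^T$ for $t\in T^*$. Then $\mathrm R^{\rm polar}_\theta(\eta)=\mathrm R^{\rm Exp}_\theta(\eta')$, where $\eta'_t=U\arctan(\Sigma)V^T$ and $\eta'_N=\eta_N$. Since $0\le\sigma-\arctan\sigma\le\sigma^2/4$ for $\sigma\ge0$, we have $\|\eta_t'\|\le\|\eta_t\|$ and $\|\eta_t-\eta_t'\|\le\|\eta_t\|^2/4$. By Lemma 4, the constant grows by at most $\pi\chi_t/2\le(\chi_t+1)^2$.

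For the last claim, compactness gives $\delta>0$ such that $d(\pi\mathrm R_\theta(\eta),y)^2$ is smooth in $(\theta,y,\eta)$ whenever $\|\tau(\theta)\|\le r$ and $d(x,y)+\|\eta\|\le\delta$. Its $\eta$-gradient at $\eta=0$ is $-2\xi$, and its $\eta$-Hessian at $y=x$, $\eta=0$ is $2I$. Taylor's theorem proves the claim in this region. Outside it, the claim follows from (7) once $C\ge\max_t\zeta_t/\delta$. ∎

## C Convergence of the adaptive schemes

Fix $y\in\mathcal M$ with $\|\hat\tau(y)\|\le r$, and put $w_{k,t}=\sqrt{v_{k,t}}$. These weights should be positive. In shared mode we discard initial rounds with zero gradient. In node-wise mode we assume $G_{1,t}\ne0$, except at non-root nodes with $\chi_t=n_t$. Those never move, and their weight is irrelevant.

Let $\xi_k$ be the initial velocity of a $\rho_{w_k}$-minimizing geodesic $[0,1]\to\mathcal M$ from $x_k$ to $y$. We use one assumption on the losses:

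- (B) $\hat f_k(x_k)-\hat f_k(y)\le\langle-G_k,\xi_k\rangle$ for all $k$.

It holds whenever $\hat f_k$ is convex along that one geodesic. In shared mode, $\rho_{w_k}$ is a multiple of the metric of [1]. So (B) follows from (A3), imposed on each $\hat f_k$ and understood for minimizing geodesics of $\mathcal M$. In node-wise mode, (B) refers to different geodesics, because (4) depends on the weights.

**Theorem 8.** Run Algorithm 1 with any $\alpha>0$ and either retraction.

(i) In shared mode, let $D\ge\max_{k\le K}d(x_k,y)$. For arbitrary gradients, $\sum_{k\le K}\langle-G_k,\xi_k\rangle$ is at most the right side of (8). Hence (B) implies (8). If $r<\infty$, one may always take $D^2=4r^2+\frac{\pi^2}4\sum_{t\in T^*}\chi_t$.

(ii) In node-wise mode, (B) implies
$$R_K(y)\le\sum_{t\in T}\Big(\frac{D_t^2}{2\alpha}+\zeta_t\alpha\Big)\Big(\sum_{k\le K}\|G_{k,t}\|^2\Big)^{1/2},$$
where $D_t=\pi\chi_t$ for $t\in T^*$ and $D_N=\|\hat\tau(y)\|+\max_{k\le K}\|\tau(\theta_k)\|$.

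*Proof.* By (6), rescaling the root does not increase $d_w(\cdot,y)$. So (7) with weights $w_k$ gives
$$2\alpha\langle-G_k,\xi_k\rangle\le d_{w_k}(x_k,y)^2-d_{w_k}(x_{k+1},y)^2+\alpha^2\sum_t\zeta_t\frac{\|G_{k,t}\|^2}{w_{k,t}}.$$
Summing over $k$, with $d_{w_0}=0$, yields
$$2\alpha\sum_k\langle-G_k,\xi_k\rangle\le\sum_k\Delta_k+\alpha^2\sum_{k,t}\zeta_t\frac{\|G_{k,t}\|^2}{w_{k,t}},\qquad\Delta_k=d_{w_k}(x_k,y)^2-d_{w_{k-1}}(x_k,y)^2.$$
We bound the last sum with the standard inequality $\sum_ka_k/\sqrt{a_1+\dots+a_k}\le2\sqrt{\sum_ka_k}$ for $a_k\ge0$ [2].

(i) Here $w_{k,t}=w_k$ is a scalar, so $\Delta_k\le(w_k-w_{k-1})D^2$. Each step has norm at most $\alpha$, so by Theorem 7 all $\zeta_t$ may be replaced by $\zeta$. The right side is then at most $(D^2+2\zeta\alpha^2)w_K$.

For the value of $D$, choose the gauge in (6) from the leaves upward, so that each $C_t$ is the endpoint of a lifted shortest Grassmann geodesic from $B_t$. Such a geodesic has length at most $\frac\pi2\sqrt{\chi_t}$.

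(ii) For $k\ge2$, evaluate the $w_k$-energy of a $w_{k-1}$-minimizing geodesic from $x_k$ to $y$. By Lemma 4, its component at $t$ has speed at most $D_t$. Hence $\Delta_k\le\sum_t(w_{k,t}-w_{k-1,t})D_t^2$. For $k=1$ this follows directly from Lemma 4. The sum over $k$ telescopes. ∎

Suppose that, in shared mode, $G_k$ is a conditionally unbiased gradient of $\hat f$ with $\mathbb E\|G_k\|^2\le\Gamma^2$, and that $y$ and $D$ are deterministic. Then only $\hat f$ needs to be convex along the minimizing geodesics from the iterates to $y$. Choosing $\xi_k$ as a measurable function of $\theta_k$ and taking expectations in (i) gives
$$\frac1K\sum_{k\le K}\mathbb E\big[\hat f(x_k)-\hat f(y)\big]\le\Big(\frac{D^2}{2\alpha}+\zeta\alpha\Big)\frac\Gamma{\sqrt K}.$$

We now show that (A1)–(A3) do not suffice for RADAGRAD.

**Proposition 9.** Suppose $2\le\chi_t<n_t$ for some $t\in T^*$, and let $x_1=[\theta]\in\mathcal M_*$. For all sufficiently small $\varrho>0$ and all $0<\alpha\le\varrho$, there are smooth losses $\hat f_k=\mathcal L_k\circ\hat\tau$ with the following properties.

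- Each $\hat f_k$ is geodesically convex on the closed ball of radius $4\varrho$ about $x_1$.
- This ball contains all RADAGRAD iterates, computed with $\mathrm R^{\rm Exp}$, and all global minimizers of each $\sum_{k\le K}\hat f_k$.
- $\|G_k\|^2=5$ for all $k$, but $\liminf_KR_K(y)/K>0$ for some $y$ in the ball.

The right side of (3) is $O(\sqrt K)$ here, so (3) fails.

*Proof.* By Corollary 3 and linearity, there are unit horizontal vectors $e$, supported at $t$, and $e'$, supported at a proper ancestor $t'$, with $e_t\Lambda_t(e')\ne0$. Put
$$F(a,b)=\pi\mathrm R^{\rm Exp}_\theta(ae+be').$$
The fields $F_a$ and $F_b$ are orthonormal, and their lifts are supported at $t$ and $t'$. By Corollary 3(i), the curve $s\mapsto F(sa,sb)$ has acceleration $ab\,e_t\Lambda_t(e')$ at $0$, supported at $t$. Hence $q=\nabla_aF_b(0,0)\ne0$.

Let $y=\mathrm{Exp}_{x_1}(\varrho q/\|q\|)$, with the true exponential map, and let $h(a,b)=\frac12d(F(a,b),y)^2$. This function is smooth in $(a,b,\varrho)$ near $0$. At $x_1$, the Hessian of $\frac12d(\cdot,y)^2$ equals the metric up to $O(\varrho^2)$. So $h_{ab}(0,0)=-\varrho\|q\|+O(\varrho^2)$. On the symmetric region $Q=\{|a|+|b|\le\varrho\}$, Green's theorem gives
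$$-\oint_{\partial Q}(h_a\,da+2h_b\,db)=-\iint_Qh_{ab}=2\|q\|\varrho^3+O(\varrho^4).\tag{C.1}$$

*The iterates.* Prescribe $G_k=-\sigma_kF_a-2\sigma_k'F_b$, with signs $\sigma_k,\sigma'_k$. RADAGRAD then stays on the surface $F$ and changes $(a,b)$ by $(\sigma_k,\sigma_k')\alpha/\sqrt k$. Each step changes exactly one of $a+b$ and $a-b$. Keep the signs until that quantity passes $\varrho$ (if increasing) or $-\varrho$ (if decreasing). Then turn to the next counterclockwise direction of $\partial Q$. This ensures $d(x_k,x_1)\le|a|+|b|\le3\varrho$.

The overshoots tend to zero. A lap starting at time $k$ takes $O(\sqrt k)$ steps, during which the step-size is asymptotically constant. Moreover
$$\langle-G_k,\mathrm{Exp}_{x_k}^{-1}y\rangle=-\sigma_kh_a-2\sigma'_kh_b.$$
The lap averages are thus Riemann sums for the integral in (C.1), divided by $4\varrho$. Hence
$$\lim_{K\to\infty}\frac1K\sum_{k\le K}\langle-G_k,\mathrm{Exp}_{x_k}^{-1}y\rangle=\tfrac12\|q\|\varrho^2+O(\varrho^3).\tag{C.2}$$

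*The losses.* On the ball of radius $5\varrho$ about $x_1$, set
$$\hat f_k(x)=\langle G_k,\mathrm{Exp}^{-1}_{x_k}x\rangle+c\varrho\,d(x,x_k)^2+L\,\beta\big(d(x,x_1)^2\big).$$
Here $\beta$ is smooth, convex and nondecreasing, and vanishes exactly on $(-\infty,9\varrho^2]$. The gradient at $x_k$ is $G_k$. The first term has zero Hessian at $x_k$, so its Hessian is $O(\varrho)$ on the ball. A constant $c$ independent of $k$ and $\varrho$ therefore makes $\hat f_k$ convex.

Choose $L$ so that $\hat f_k>\hat f_k(y)$ on the shell $4\varrho\le d(x,x_1)\le5\varrho$ for all $k$. Within this shell, interpolate smoothly to a constant larger than $\hat f_k(y)$. All global minimizers of the partial sums then lie in the ball of radius $4\varrho$. Since $\hat\tau$ embeds $\mathcal M_*$, each $\hat f_k$ has the form $\mathcal L_k\circ\hat\tau$.

Finally, $\hat f_k(x_k)-\hat f_k(y)\ge\langle-G_k,\mathrm{Exp}_{x_k}^{-1}y\rangle-16c\varrho^3$. By (C.2), the regret grows linearly when $\varrho$ is small. ∎

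## D Curvature and optimality of the constant

We use two facts from sub-Riemannian geometry [18, Chs. 4 and 10]. First, sufficiently short arcs of a normal geodesic are the unique minimizers between their endpoints. Second, in privileged coordinates the rescaled distance converges locally uniformly to the distance of the nilpotent approximation. In step two, all linearly adapted coordinates are privileged. Squares of integers are known to govern the small-time horizontal Hessian of squared distances [19], and this is the mechanism behind (ii).

**Proposition 10.** Consider a tree whose root has two lowest-layer children $t,t'$, with $2\le\chi_t<n_t$, $\chi_{t'}=n_{t'}$ and $d_{\rm out}=n_N$. Let $w=1$.

(i) There is $c>0$ such that, for large $r$, some sectional curvature at a full-rank tensor of norm $r$ is at most $-cr^2$.

(ii) Inequality (7) for $\mathrm R^{\rm Exp}$ cannot hold with $\zeta_t<\chi_t^2$.

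*Proof.* Write $p=\chi_t$ and $n=n_t$, and denote points by $[X,I,C]$, where $C$ is the root.

(i) The map $[X,I,C]\mapsto\operatorname{range}X$ is a Riemannian submersion onto the Grassmannian. Let $\xi,\eta$ be orthonormal and supported at $t$. Their horizontal extensions satisfy $X^T[\xi,\eta]=-W$, where $W=\xi^T\eta-\eta^T\xi$. By (1), the fibre component of the bracket has norm $\|(W\otimes I)C\|$. O'Neill's formula [20] gives
$$\sec(\xi,\eta)=\sec_{\rm Gr}(\xi,\eta)-\tfrac34\|(W\otimes I)C\|^2.$$
Take $\xi=\nu e_1^T$ and $\eta=\nu e_2^T$ with a unit vector $\nu\perp\operatorname{range}X$, and let $C$ be a multiple of $I$.

(ii) Suppose (7) holds with $\zeta_t=\zeta$. By (6), $d([X,I,rI],[X',I,rI])\to d_{cc}(X,X')$ as $r\to\infty$. Around $X$, use the chart
$$(x,m)\mapsto e^{E_0xX^T-Xx^TE_0^T}Xe^m,$$
where $E_0$ is an orthonormal complement of $X$, $x\in\mathbb R^{(n-p)\times p}$ and $m$ is skew. Adding (7) for $\pm\eta$ and passing to the limit gives
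$$d_{cc}((z,0),y)^2+d_{cc}((-z,0),y)^2\le2d_{cc}(0,y)^2+2\zeta\|z\|^2.$$
The same inequality then holds for the distance $d_0$ of the nilpotent approximation. Its horizontal curves satisfy $\dot m=\frac12(\dot x^Tx-x^T\dot x)$ and have energy $\int\|\dot x\|^2$.

Let $L$ be a skew matrix of size $p-1$ with a cyclic vector $e$. Consider the curve from $0$ for which $\dot x(s)$ has first row $(\delta(e^{\delta sL}e)^T,0)$ and is zero otherwise. It is a normal geodesic, since $\ddot x=\dot x\Lambda$ for a constant skew $\Lambda$. For small $\delta>0$ it is the unique minimizer to its endpoint $y$ at $s=1$.

Take $z=\epsilon e_1e_p^T$. Changing the sign of the last column of $x$ induces an isometry that fixes $y$. Hence
$$d_0((z,0),y)^2\le d_0(0,y)^2+\zeta\epsilon^2.$$
Write a minimizer from $(z,0)$ to $y$ as $x=(x_\epsilon,\epsilon\phi_\epsilon)$, splitting off the last column. The curve $(x_\epsilon,0)$ joins $0$ to $y$, so $\int\|\dot\phi_\epsilon\|^2\le\zeta$. The last column of $m(1)$ vanishes, so integration by parts gives $\int\dot x_\epsilon^T\phi_\epsilon=0$.

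As $\epsilon\to0$, a subsequence of $(x_\epsilon,\phi_\epsilon)$ converges uniformly and weakly in $H^1$. The limit of $(x_\epsilon,0)$ is the unique minimizer. So the first entry $\phi$ of the limit of $\phi_\epsilon$ satisfies
$$\phi(0)=1,\qquad\phi(1)=0,\qquad\int_0^1\dot\phi^2\le\zeta,\qquad\int_0^1\phi(s)e^{\delta sL}e\,ds=0.$$

Pair the last identity with the basis dual to $e,Le,\dots,L^{p-2}e$, and divide the component belonging to $L^je$ by $\delta^j$. Letting $\delta\to0$ along a subsequence gives a function $\phi$ with the first three properties that is orthogonal to all polynomials of degree at most $p-2$. Then $-\int_0^1\dot\phi\,q=q(0)$ for every polynomial $q$ of degree at most $p-1$. Bessel's inequality for the orthonormal Legendre polynomials on $[0,1]$ gives
$$\zeta\ge\int_0^1\dot\phi^2\ge\sum_{j=0}^{p-1}(2j+1)=p^2.\qquad∎$$
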